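# Hidden Modes and the Limits of Localized Feedback Stabilization of McKean-Vlasov PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the support of the control potentials can be in the linearization-based stabilization of the McKean-Vlasov PDE on the torus. Stabilization here means decay of the state and the control at a prescribed exponential rate, with a bound linear in the initial perturbation. Without interaction, any nonempty open set suffices. This fails for every nonzero radial interaction of range $R\le1$, however weak: in any dimension and at any temperature, a ball suffices for all smooth confining potentials if and only if its radius is at least $R$. On the circle, we characterize the sufficient arcs for every real-analytic interaction. The Kuramoto interaction needs half of the circle, and for the von Mises interaction no arc shorter than $2\pi$ suffices. The lower bounds come from confining potentials for which an eigenfunction of the linearization vanishes on the control region. We also construct a smooth model with an unstable mode inside an arbitrarily small ball, which no force field outside that ball stabilizes. Analytic confining potentials admit no such modes, but their stabilization constants blow up near our examples.

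## 1. Introduction

A large population of diffusing particles coupled through a pair potential is described, in the mean-field limit, by the *McKean-Vlasov equation*. On the torus $\Omega=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with a control potential $U(t,x)$, it reads

$$\partial_t\mu=\nabla\cdot\bigl[\sigma\nabla\mu+\mu(\nabla V+\nabla W*\mu+\nabla U)\bigr].\tag{1.1}$$

Here $\sigma>0$ is the temperature, $V$ the confining potential and $W$ the interaction kernel. The steady states for $U=0$ are the probability densities satisfying

$$\bar\mu=Z^{-1}\exp\bigl(-(V+W*\bar\mu)/\sigma\bigr).\tag{1.2}$$

Kalise, Moschen and Pavliotis [10], extending the work of Breiten, Kunisch and Pfeiffer [5] on $W=0$, proved that every steady state can be locally stabilized at any rate $\delta>0$ by a Riccati feedback $U=\sum_{j=1}^m u_j(t)\alpha_j(x)$. Their shape functions $\alpha_j$ solve elliptic problems on the whole torus. Later work relates this design to the Wasserstein Hessian [11] and treats systems in which only one species is actuated [12]. In both, the potentials may act everywhere in space.

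For local parabolic equations, much less is needed. Stabilizability from an open set $\omega$ reduces to unique continuation for eigenfunctions [3], which holds for every nonempty $\omega$ when $W=0$. Duprez and Lissy [6] even obtain local controllability to trajectories of the Fokker-Planck equation with a localized force. For heat equations with an integral term, controllability is known under an analyticity-type condition on the kernel [7], and Olive [13] reduces it to the Fattorini-Hautus test. That test can fail: see [13], and the example in [4, Sec. 5], attributed to P. Gérard.

However, those counterexamples use a general kernel $k(x,x')$ chosen to fit the solution. In (1.1) the nonlocal term is a convolution, and the steady state ties it to the local drift. It is therefore not clear from earlier work whether the design of [10] can be localized for a given interaction. We determine exactly how far it can, for balls and radial kernels of finite range, and for arcs and analytic kernels.

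### 1.1. Contributions and main results

Fix $\sigma$, $\delta$ and $W$. We call $\omega$ *sufficient* if, for every smooth $V$, every steady state can be locally stabilized by potentials supported in $\omega$, with the estimate

$$\|\mu(t)-\bar\mu\|_2+\|\nabla U(t)\|_2\le Ce^{-\delta t}\|\mu_0-\bar\mu\|_2 .$$

This is the estimate that the Riccati design provides. Our lower bounds apply to all controls satisfying it, including open-loop and infinite-dimensional ones. The obstruction is a *hidden mode*, an eigenfunction of the linearization that vanishes on $\omega$.

The central construction is Theorem 3.3, which applies to every even $W\in W^{2,\infty}(\mathbb T)$. An arc can be sufficient only if its closure carries a probability measure whose force is constant outside the arc. Otherwise, at every temperature, some smooth $V$ produces a hidden mode with decay rate less than $\delta$.

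For analytic kernels this condition is also sufficient (Theorem 4.1). For radial kernels of finite range it gives the exact critical radius in every dimension (Theorem 4.4). The thresholds depend neither on $\sigma$ and $\delta$ nor on the strength of the interaction.

| Interaction | Control region | Sufficient exactly when |
|---|---|---|
| Radial, of range $R\le1$, on $\mathbb T^d$ | ball of radius $\rho<\pi$ | $\rho\ge R$ |
| Kuramoto, on $\mathbb T$ | arc of length $\ell<2\pi$ | $\ell\ge\pi$ |
| Von Mises, on $\mathbb T$ | arc of length $\ell<2\pi$ | never |

The sufficiency of radius $R$ follows quickly from classical uniqueness theorems of John, Volchkov and Aronszajn [9, 14, 2]. Our main contribution is the matching lower bound for each kernel.

For attractive interactions at low temperature, Theorem 3.4 makes the hidden mode unstable, with $\omega$ of almost full measure. Theorem 5.1 constructs a smooth $W$ for which even arbitrary force fields, acting everywhere outside a small ball, fail. In these unstable examples, suitable perturbations of size $s$ force the state or the control to reach size $c\sqrt s$. We do not exclude stabilization at such a larger cost.

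Finally, Proposition 5.3 shows that the smooth $V$ in our examples cannot be taken analytic. The obstruction persists quantitatively: for steady states at $C^1$ distance $\eta$ from an example, $C\ge c/\eta$.

### 1.2. Outline of the paper

Section 2 reduces localized stabilization to the absence of hidden modes. Section 3 constructs hidden modes on the circle, and Section 4 derives the sharp thresholds. Section 5 treats force fields and analytic confinement. Two technical lemmas are proved in Appendix A.

## 2. Preliminaries and hidden modes

### 2.1. Notation

We write $\|\cdot\|_p$ for the $L^p$ norm, $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing, $B_r$ for the open ball of radius $r$ about $0$, and $\hat f(\xi)=\int f e^{-i\xi\cdot x}dx$. We use two classical results.

- *Titchmarsh's theorem* [8, Sec. 4.3]. For nonzero distributions $u,v$ on $\mathbb R$ with supports bounded below, $\inf\operatorname{supp}(u*v)=\inf\operatorname{supp}u+\inf\operatorname{supp}v$.
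- *Strong unique continuation* [2]. On a connected open set, a solution of a homogeneous second-order linear elliptic equation with smooth real coefficients is zero if it vanishes to infinite order at one point.

### 2.2. Model setup

**Assumption 2.1** (Model assumptions). We have $\sigma>0$ and $V\in C^\infty(\Omega)$, and $W\in W^{2,\infty}(\Omega)$ is even in each coordinate.

Convolution with $W$ gains two derivatives, so every solution of (1.2) is smooth and positive. Conversely, every smooth positive probability density $\bar\mu$ is a steady state for $V=-\sigma\log\bar\mu-W*\bar\mu$. We call such a density a *target*. For fixed $\sigma$ and $W$, choosing a target is thus the same as choosing $V$, up to a constant, and one of its steady states.

With $E=\nabla U$, the perturbation $y=\mu-\bar\mu$ has zero mean and satisfies, in the weak sense,

$$\partial_ty=\mathcal Ly+\nabla\cdot(\bar\mu E)+\nabla\cdot\bigl(y(\nabla W*y+E)\bigr),\tag{2.1}$$

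where

$$\mathcal L=\mathcal D\mathcal H,\qquad \mathcal D\phi=\nabla\cdot(\bar\mu\nabla\phi),\qquad \mathcal Hy=\sigma y/\bar\mu+W*y .$$

**Definition 2.2** (Localized stabilizability). A target is *$\delta$-stabilizable from an open set $\omega$, with constant $C$*, if the following holds. For every density $\mu_0$ sufficiently close to $\bar\mu$ in $L^2$, there is $U\in L^\infty(0,\infty;W^{1,\infty}(\Omega))$, vanishing outside $\omega$, such that

$$\|y(t)\|_2+\|E(t)\|_2\le Ce^{-\delta t}\|y(0)\|_2\quad\text{for a.e. }t>0.\tag{2.2}$$

We add *by forces* if $E$ may be any bounded vector field vanishing outside $\omega$. Given $\sigma$, $\delta$ and $W$, the set $\omega$ is *sufficient* if every target is $\delta$-stabilizable from $\omega$ with some constant.

### 2.3. The Hautus test for localized controls

On zero-mean functions, $\mathcal L$ has compact resolvent and finitely many eigenvalues with real part at least $-\delta$ [10]. It is symmetric for the inner product $-\langle\mathcal D^{-1}\cdot,\cdot\rangle$, so its eigenvalues are real (see also [11]). Its eigenfunctions are smooth.

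Write a zero-mean eigenfunction as $\psi=\mathcal D\phi$. Then $\mathcal L\psi=\lambda\psi$ means $\mathcal H\psi=\lambda\phi+\text{const}$. Hence, for zero-mean $y$,

$$\langle\mathcal Ly,\phi\rangle=\lambda\langle y,\phi\rangle,\qquad \langle\mathcal DU,\phi\rangle=\langle U,\psi\rangle,\qquad \langle\psi,\phi\rangle=-\int\bar\mu|\nabla\phi|^2\ne0.\tag{2.3}$$

Conversely, if a nonconstant $\phi$ satisfies the first identity, then it is smooth and $\mathcal D\phi$ is an eigenfunction. So these functions $\phi$ give all eigenvectors of the adjoint.

**Definition 2.3** (Hidden mode). A *hidden mode* for $\omega$ is a nonzero zero-mean eigenfunction of $\mathcal L$ that vanishes on $\omega$.

**Proposition 2.4** (Hidden modes and stabilizability). *Fix a target $\bar\mu$ and $\delta>0$.*

1. *If there is no hidden mode with $\lambda\ge-\delta$, then a Riccati feedback with finitely many shape functions in $C_c^\infty(\omega)$ achieves (2.2).*
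2. *Suppose $\psi=\mathcal D\phi$ is a hidden mode with $\lambda>-\delta$. There is $c>0$ such that, if a target $\tilde\mu$ with $\eta=\|\tilde\mu-\bar\mu\|_{C^1}\le c$ is $\delta$-stabilizable from $\omega$ with constant $C$, then $C\eta\ge c$. In particular, $\bar\mu$ is not $\delta$-stabilizable from $\omega$.*
3. *If moreover $\lambda>0$, every solution of (2.1) controlled from $\omega$ satisfies*
$$\operatorname*{ess\,sup}_{t>0}\bigl(\|y(t)\|_2+\|E(t)\|_2\bigr)\ge c\,|\langle y(0),\phi\rangle|^{1/2}.$$

*If $\nabla\phi=0$ on $\omega$, parts 2 and 3 also hold for control by forces.*

*Proof.* For part 1, the functionals $\langle\alpha,\cdot\rangle$ with $\alpha\in C_c^\infty(\omega)$ separate points on each eigenspace with $\lambda\ge-\delta$. Finitely many of them already do so. By (2.3), this is the Hautus condition.

In [10, Secs. 3.2–3.4], the Hautus condition and the regularity of the $\alpha_j$ are the only properties of the shape functions used to construct the Riccati feedback and solve the nonlinear closed loop. In the evolution norm used there, the fixed point $z=e^{\delta t}y$ satisfies $\|z\|\le C\|y(0)\|_2+\frac14\|z\|$. This gives (2.2).

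For part 2, let $y=\mu-\tilde\mu$ and let $\tilde{\mathcal L}$ be the linearization at $\tilde\mu$. Then

$$\langle(\tilde{\mathcal L}-\mathcal L)y,\phi\rangle=\sigma\int y\,\nabla\phi\cdot\nabla\log\frac{\tilde\mu}{\bar\mu}-\int(\tilde\mu-\bar\mu)\,\nabla\phi\cdot(\nabla W*y).$$

Also $\int\bar\mu E\cdot\nabla\phi=0$. For potentials this follows from (2.3), and for forces from $\nabla\phi=0$ on $\omega$. Set $a=\langle y,\phi\rangle$ and $N=\|y\|_2+\|E\|_2$. For small $\eta$, equation (2.1) at $\tilde\mu$ gives $|\dot a-\lambda a|\le C_0(\eta N+N^2)$, with $C_0$ independent of $\tilde\mu$. Whenever $e^{-\lambda t}a(t)\to0$, it follows that

$$|a(0)|\le C_0\int_0^\infty e^{-\lambda t}(\eta N+N^2)\,dt.\tag{2.4}$$

Take $y(0)=s\psi$, insert (2.2), divide by $s$ and let $s\downarrow0$. We obtain

$$|\langle\psi,\phi\rangle|\le \frac{C_0\,C\eta\,\|\psi\|_2}{\lambda+\delta}.$$

For part 3 we may assume that $N$ is bounded. Then (2.4) with $\eta=0$ gives $|a(0)|\le C_0\lambda^{-1}\operatorname{ess\,sup}N^2$. ∎

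### 2.4. Radial kernels and reduction to the circle

Set $W_1(x_1)=(2\pi)^{1-d}\int_{\mathbb T^{d-1}}W(x_1,x')\,dx'$. If $\bar\mu$ and $\psi$ are a target and an eigenfunction for $W_1$ on $\mathbb T$, then

$$(2\pi)^{1-d}\bar\mu(x_1),\qquad(2\pi)^{1-d}\psi(x_1)\tag{2.5}$$

are a target and an eigenfunction for $W$ on $\mathbb T^d$, with the same eigenvalue.

We say that $W$ is *radial of range* $R\in(0,1]$ if it is the periodization of a radial function supported in $\overline{B_R}$ and in no smaller ball. We denote that function by $W$ as well. It is *attractive* if its radial derivative is positive on $(0,R)$.

For a continuous compactly supported radial $k$ on $\mathbb R^d$, let $k^\flat(t)=\int k(t,x')\,dx'$. Then $\hat k(\xi)=\int k^\flat(t)\cos(t|\xi|)\,dt$, that is,

$$k*f=\int k^\flat(t)\,C_tf\,dt,\qquad C_t=\cos(t\sqrt{-\Delta}).\tag{2.6}$$

Waves propagate at speed one. Therefore (2.6) holds for every smooth $f$, and $k$ and $k^\flat$ have the same range. In particular, $W_1$ has range $R$. The same formula shows that every even function in $C_c^\infty(\mathbb R)$ equals $k^\flat$ for some smooth radial $k$ of the same range.

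## 3. Construction of hidden modes on the circle

In this section $d=1$ and $W$ is given. We choose the eigenfunction first and then solve for the target.

### 3.1. Formulation

Suppose that $j$ and $q>0$ are smooth on $\mathbb T$, that $j$ is nonconstant, and that

$$(qj')'-\kappa qj=-f,\qquad f:=W''*j,\tag{3.1}$$

$$\sigma\int_{\mathbb T}\frac{dx}{q}=1.\tag{3.2}$$

Set $\bar\mu=\sigma/q$ and $\psi=j'$. Then $(\mathcal H\psi)'=(qj')'+f=\kappa qj$, so $\mathcal L\psi=\sigma\kappa\psi$. This mode is hidden on every interval where $j$ is constant.

For given $j$, equation (3.1) is the linear first-order equation

$$(\kappa j-j'')\,q-j'q'=f\tag{3.3}$$

for $q$. Where $j$ is constant it forces $q=f/(\kappa j)$, and it degenerates at the ends of such an interval. The next lemma, proved in Appendix A, handles these ends.

**Lemma 3.1** (Smooth matching). *Let $a,c,f$ be smooth near $0$, with $c(0)>0$, $a=0$ for $x\le0$, and $a\ne0$ for $x>0$. Let $q$ solve $cq-aq'=f$ for small $x>0$. Assume that $a>0$ for $x>0$, or that $aq$ is bounded. Then $q$, extended by $f/c$ for $x\le0$, is smooth near $0$.*

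### 3.2. Slow modes for an arbitrary kernel

**Definition 3.2** (Screening arc). Let $0<\rho<\pi$. The arc $P=[-\rho,\rho]$ is *screening* if there is a probability measure $\nu$ on $P$ such that $W'*\nu$ is constant on $\mathbb T\setminus P$.

**Theorem 3.3** (Slow hidden modes). *Suppose that $P$ is not screening. For all $\sigma,\delta>0$ there is a target with a hidden mode for $(-\rho,\rho)$ whose eigenvalue lies in $(-\delta,0)$.*

*Proof.* Write $I=\mathbb T\setminus P=(\rho,2\pi-\rho)$.

*Step 1: a force of one sign.* We claim that some $j_1\in C_c^\infty(I)$ satisfies $f_1:=W''*j_1>0$ on $P$. Otherwise the subspace $\{(W''*j)|_P:j\in C_c^\infty(I)\}$ of $C(P)$ misses the open cone of positive functions. By the Hahn-Banach theorem, a probability measure $\nu$ on $P$ annihilates this subspace. Since $W''$ is even, $W''*\nu=0$ on $I$. Then $P$ is screening, a contradiction.

Choose $\rho'\in(\rho,\pi)$ with $f_1>0$ on $P'=[-\rho',\rho']$. Fix $\kappa_0,\gamma>0$ with

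$$4\sigma\kappa_0<\delta,\qquad\sigma\kappa_0\gamma\int_P\frac{dx}{f_1}=1,$$

and let $\kappa$ range over $\Lambda=[-4\kappa_0,-\kappa_0/4]$.

*Step 2: a solution of the local equation.* There is $j_*\in C^\infty(\mathbb T)$ with the following properties.

- (a) $j_*=-\gamma$ on $P$.
- (b) In $I$, the function $j_*$ has finitely many critical points $x_1<\dots<x_n$. At each of them $j_*j_*''<0$, and $x_1,x_n$ are local maxima.
- (c) $f_1/2<W''*j_*<2f_1$ on $P'$.

Since $W''$ is bounded and annihilates constants, (c) holds whenever $j_*$ is close enough to $j_1-\gamma$ in $L^1$. Approximate $j_1-\gamma$ on $I$ by a step function with nonzero values. Insert very short steps so that the signs alternate and the first and last are positive. Give $j_*$ one nondegenerate extremum in each step, with the value of that step. Join these extrema to each other and to $P$ with nonzero derivative, placing almost all the variation near the jumps. This gives (a)–(c).

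Next put $j_\kappa=j_*\circ\Phi_\kappa$. Here $\Phi_\kappa$ is a diffeomorphism, smooth in $\kappa\in\Lambda$, that is the identity outside small disjoint intervals about the $x_i$ and satisfies

$$\Phi_\kappa(x_i)=x_i,\qquad\Phi_\kappa'(x_i)^2=\kappa j_*(x_i)/j_*''(x_i)>0.$$

Such maps are given by flows of cutoffs of the vector fields $(x-x_i)\partial_x$. If the intervals are short enough, every $j_\kappa$ satisfies (a)–(c).

Now $j_\kappa''=\kappa j_\kappa$ at each $x_i$, and $x_i$ is a simple zero of $j_\kappa'$. Hence

$$p(x)=\exp\int_\pi^x\frac{\kappa j_\kappa-j_\kappa''}{j_\kappa'}\,ds$$

is positive and smooth in $(\kappa,x)\in\Lambda\times I$. It satisfies $(pj_\kappa')'=\kappa pj_\kappa$.

*Step 3: restoring the interaction.* Choose $\rho<\rho_1<\rho_2<\rho'$ so that, with $I_k=[\rho_k,2\pi-\rho_k]$, all the $x_i$ lie in the interior of $I_2$. Let $\zeta$ be smooth, supported in $I_1$, and equal to $1$ near $I_2$. For $g\in C(\mathbb T)$, let $\mathcal G_\kappa g$ be the solution on $I$ of

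$$(ph')'-\kappa ph=g,\qquad h(\pi)=h'(\pi)=0.$$

The operator $j\mapsto\zeta\,\mathcal G_\kappa(W''*j)$ is bounded on $C^2(\mathbb T)$ and norm-continuous in $\kappa$. For small $\eta>0$, a Neumann series therefore solves

$$j=j_\kappa-\eta\,\zeta\,\mathcal G_\kappa(W''*j).\tag{3.4}$$

The solution is continuous in $\kappa$, and $j\to j_\kappa$ in $C^2$ as $\eta\to0$, uniformly on $\Lambda$. It is smooth because $\mathcal G_\kappa$ gains two derivatives, and it equals $j_\kappa$ outside $I_1$. For small $\eta$, the function $f=W''*j$ satisfies the bounds in (c). Moreover, $j'>0$ on $(\rho,\rho_2]$ and $j'<0$ on $[2\pi-\rho_2,2\pi-\rho)$.

By (3.4), $q=p/\eta$ solves (3.1) near $I_2$. Continue $q$ to all of $I$ using (3.3), which is a regular ODE on the rest of $I$. The function $\eta q$ solves (3.3) with right-hand side $\eta f$. By continuous dependence, $\eta q\to p$ uniformly on compact subsets of $\Lambda\times I$.

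*Step 4: positivity and matching.* Fix $q_0>0$ such that $q_0|\kappa j-j''|<f$ on $P'$, for all $\kappa\in\Lambda$ and all small $\eta$. For small $\eta$ we have $q>q_0$ on $I_1$.

If $q=q_0$ somewhere in $(\rho,\rho_1)$, then $q'\ge0$ at the largest such point. But (3.3) gives $j'q'<0$ there, a contradiction. The other end of $I$ is treated by reflection. Thus $q>q_0$ on $I$.

At $x=\rho$, Lemma 3.1 applies with $a=j'>0$ and $c=\kappa j-j''$, since $c(\rho)=|\kappa|\gamma>0$. After reflection it also applies at $2\pi-\rho$. Setting $q=f/(|\kappa|\gamma)$ on $P$ therefore gives a smooth positive solution of (3.1) on $\mathbb T$.

*Step 5: normalization.* For fixed $\eta$, the mass $M(\kappa)=\sigma\int_{\mathbb T}dx/q$ is continuous in $\kappa$, by dominated convergence. The contribution of $I$ tends to zero as $\eta\to0$, because $1/q<1/q_0$ and $1/q\to0$ pointwise there. By (c) and the choice of $\gamma$,

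$$\frac{|\kappa|}{2\kappa_0}<\sigma\int_P\frac{dx}q<\frac{2|\kappa|}{\kappa_0}.$$

For small $\eta$ we obtain $M(-\kappa_0/4)<1<M(-4\kappa_0)$. So (3.2) holds for some $\kappa\in\Lambda$. Then $\psi=j'$ is a hidden mode with eigenvalue $\sigma\kappa\in(-\delta,0)$. ∎

### 3.3. Unstable modes for attractive kernels

**Theorem 3.4** (Unstable hidden modes). *Let $x_0,\dots,x_{2n-1}$ be cyclically ordered points of $\mathbb T$. Assume one of the following.*

- *(A) $W'>0$ on $(0,\pi)$, and the points are $0$ and $\pi$.*
- *(B) $W$ is attractive of range $R\le1$, and all gaps between consecutive points lie in $(R,2R)$.*

*For every small $\varepsilon>0$ there is $\sigma_0>0$ with the following property. For each $\sigma\in(0,\sigma_0]$, some target has an eigenfunction with positive eigenvalue that is supported in $\bigcup_i[x_i-\varepsilon,x_i+\varepsilon]$.*

*Proof.* In case (B), take $\varepsilon$ so small that all gaps exceed $R+2\varepsilon$. Let $b$ be smooth, even, supported in $[-\varepsilon,\varepsilon]$ and strictly decreasing on $[0,\varepsilon]$, with $\int b=2$. Define $j$ by

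$$j'=\sum_i(-1)^ib(\cdot-x_i),\qquad j(x_0)=0.$$

Then $j(x_i)=0$, and $j=(-1)^i$ on $[x_i+\varepsilon,x_{i+1}-\varepsilon]$.

We have $f=\sum_i(-1)^iw(\cdot-x_i)$, where $w=W'*b$ is odd and

$$w(x)=\int_0^\pi W'(s)\bigl(b(x-s)-b(x+s)\bigr)\,ds.$$

For $x,s\in(0,\pi)$ we have $|x-s|<\operatorname{dist}(x+s,2\pi\mathbb Z)$, so the integrand is nonnegative. In case (A), $w>0$ on $(0,\pi)$. In case (B), $w>0$ on $(0,R]$ and $w=0$ on $[R+\varepsilon,\pi]$. In both cases, $f$ is odd about $x_i$ on $[x_i-\varepsilon,x_i+\varepsilon]$, and

$$(-1)^if(x)=w(x-x_i)+w(x_{i+1}-x)>0\quad\text{on }(x_i,x_{i+1}).$$

Fix $\kappa>0$, and put $q=f/(\kappa j)>0$ on the intervals where $j$ is constant. To define $q$ near $x_i$, we may translate and change the sign of $j$ so that $x_i=0$ and $j'=b$. For $|x|<\varepsilon$, set

$$q=\frac{\theta}{j'},\qquad\theta(x)=\int_{|x|}^\varepsilon f(s)\exp\Bigl(-\kappa\int_{|x|}^s\frac{j}{j'}\Bigr)ds>0.$$

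On $[0,\varepsilon)$ we have $\theta'=\kappa(j/j')\theta-f$. Since $j/j'$ and $f$ are smooth and odd, every solution of this ODE on $(-\varepsilon,\varepsilon)$ is even. So $\theta$ is a smooth solution on the whole interval, and $q$ satisfies (3.1) there.

As $j'q=\theta$ is bounded, Lemma 3.1, after reflection, gives smoothness at $\varepsilon$. After multiplying (3.3) by $-1$, it gives smoothness at $-\varepsilon$.

At each point, $1/q$ is continuous and increasing in $\kappa$. Hence $N(\kappa)=\int dx/q$ is continuous. It tends to infinity with $\kappa$, because $1/q$ is proportional to $\kappa$ where $j$ is constant. For $\sigma\le\sigma_0:=1/N(1)$, condition (3.2) therefore holds for some $\kappa\ge1$. ∎

**Remark 3.5.** This instability moves mass between the small intervals by a flux that is constant across each gap. A potential supported inside a gap has zero total increment across it. To first order, it cannot influence the amplitude of the mode.

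## 4. Critical size of the control region

### 4.1. Analytic interactions

**Theorem 4.1** (Sufficient arcs). *Let $d=1$, let $W$ be real analytic, and let $\sigma,\delta>0$ and $0<\rho<\pi$. The arc $(-\rho,\rho)$ is sufficient if and only if $[-\rho,\rho]$ carries a probability measure $\nu$ with $W'*\nu\equiv0$.*

*Proof.* The function $W'*\nu$ is analytic with zero mean, so it is constant on an arc only if it vanishes identically. The stated condition therefore says that $[-\rho,\rho]$ is screening. Its necessity follows from Theorem 3.3 and Proposition 2.4.

Conversely, suppose that $\nu$ exists and that $\psi$ is a hidden mode. Put $f=W'*\psi$. Then $\int f\,d\nu=-\langle\psi,W'*\nu\rangle=0$, so $f$ has a zero in $[-\rho,\rho]$. On this arc the eigenvalue equation reads $(\bar\mu f)'=0$. Thus $f$ vanishes on the arc, and everywhere by analyticity.

Now $\psi$ solves the linear ODE $\sigma(\bar\mu(\psi/\bar\mu)')'=\lambda\psi$ and vanishes on an interval, so $\psi=0$. Hence no target has a hidden mode, and Proposition 2.4 applies. ∎

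**Corollary 4.2** (Kuramoto and von Mises interactions). *Let $\sigma,\delta>0$, and consider an open arc of length $\ell<2\pi$.*

1. *For $W=-K\cos x$ with $K>0$, the arc is sufficient if and only if $\ell\ge\pi$.*
2. *For $W=-I_0(\theta)^{-1}e^{\theta\cos x}$ with $\theta>0$, the arc is not sufficient.*

*For either kernel, let $\omega$ be the circle with two small antipodal closed arcs removed. For all sufficiently small $\sigma$, some target has an unstable hidden mode for $\omega$.*

*Proof.* In the first case, $W'*\nu=0$ means $\int e^{ix}d\nu=0$. A closed arc carries such a probability measure exactly when $\ell\ge\pi$. In the second case, the Fourier coefficients of $W$ are nonzero multiples of the modified Bessel values $I_k(\theta)>0$. So $W'*\nu=0$ forces $\nu$ to be uniform on $\mathbb T$. The last statement is Theorem 3.4(A). ∎

### 4.2. Interactions of finite range

The following uniqueness result goes back to John [9] for spherical means; see Volchkov [14] for radial convolution equations. Appendix A gives a proof of the form we need.

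**Lemma 4.3** (Uniqueness for radial convolutions). *Let $W$ be radial of range $R$ on $\mathbb R^d$, let $f\in C^\infty(\mathbb R^d)$, and let $\rho\ge R$. If $f=W*f=0$ on $B_\rho$, then $f=0$ on $B_{\rho+R}$.*

**Theorem 4.4** (Critical radius). *Let $d\ge1$, let $W$ be radial of range $R\le1$, and let $0<\rho<\pi$.*

1. *If $\rho<R$, then for all $\sigma,\delta>0$ neither $B_\rho$ nor the slab $\{|x_1|<\rho\}$ is sufficient.*
2. *If $\rho<R$ and $W$ is attractive, then for all sufficiently small $\sigma$ some target has an unstable hidden mode for this slab.*
3. *If $\rho\ge R$, then $B_\rho$ is sufficient for all $\sigma,\delta>0$.*

*Proof.* For part 1, we show that $[-\rho,\rho]$ is not screening for $W_1$. Let $\nu$ be a probability measure on this arc. On the real line, $W_1''*\nu$ is supported in $[-2R,2R]\subset(-\pi,\pi)$, so it represents the periodic convolution. The support of $W_1''$ has endpoints $\pm R$. By Titchmarsh's theorem, applied at both ends, the support of $W_1''*\nu$ has diameter at least $2R>2\rho$. So $W_1'*\nu$ is not constant outside the arc. Theorem 3.3, (2.5) and Proposition 2.4 give the claim.

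For part 2, choose one gap centered at $0$, with length in $(\max\{R,2\rho\},2R)$. The rest of the circle has length greater than $3R$. This length therefore lies in $(kR,2kR)$ for some odd $k$, and we divide it into $k$ equal gaps. The kernel $W_1$ is attractive, as differentiation under the integral shows. Apply Theorem 3.4(B) with $\varepsilon$ small, and then (2.5).

For part 3, lift a hidden mode $\psi$ to $\mathbb R^d$ and put $F=W*\psi$. Since $\psi=0$ on $B_R$, every derivative $\partial^\beta F=W*\partial^\beta\psi$ vanishes at $0$. On $B_\rho$ the eigenvalue equation reads $\nabla\cdot(\bar\mu\nabla F)=0$. Strong unique continuation gives $F=0$ on $B_\rho$, and Lemma 4.3 gives $\psi=0$ on $B_{\rho+R}$. Repeating the argument shows that $\psi\equiv0$. So there are no hidden modes, and Proposition 2.4 applies. ∎

## 5. Force fields and analytic confinement

### 5.1. An instability inside a small ball

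The obstructions of Section 3 use the fact that the control is a potential. If $W$ may also be chosen, this restriction can be removed.

**Theorem 5.1** (Compactly supported unstable mode). *Let $d\ge1$, $\sigma,\lambda>0$ and $\varepsilon\in(0,1)$. There are a smooth kernel $W$, even in each coordinate, a target $\bar\mu$, and a nonzero $\phi\in C_c^\infty(B_\varepsilon)$ such that $\mathcal D\phi$ is an eigenfunction with eigenvalue $\lambda$. Consequently, for every $\delta>0$, this target is not $\delta$-stabilizable by forces from $\Omega\setminus\overline{B_\varepsilon}$.*

*Proof.* Let $\phi_0=\exp(-1/(\varepsilon^2/4-|x|^2))$ on $B_{\varepsilon/2}$, extended by zero. It is of Gevrey class $2$, so $|\hat\phi_0(\xi)|\le Ce^{-c|\xi|^{1/2}}$. Choose $r_0>0$ with $\Delta\phi_0<0$ on $\overline{B_{r_0}}$.

We need a radial $\Gamma\in C_c^\infty(B_{r_0})$ with $\hat\Gamma(\xi)\ge ce^{-|\xi|^{1/3}}$. Take $\Gamma=(\beta*\beta)e_0$, where $\hat e_0=e^{-|\xi|^{1/3}}$ and $\beta\in C_c^\infty(B_{r_0/2})$ is real, radial and nonzero. The bound follows from $\hat\Gamma=(2\pi)^{-d}\hat\beta^2*\hat e_0$ and the subadditivity of $|\xi|^{1/3}$.

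For small $t>0$, set

$$u=\phi_0+t\Gamma,\qquad\psi=\Delta u,\qquad h=\lambda\phi_0-\sigma\Delta\phi_0.$$

We first find smooth functions $m>0$ and $\phi$ such that

$$m\nabla\phi=\nabla u,\qquad\sigma\psi/m+h=\lambda\phi.\tag{5.1}$$

Outside $B_{r_0}$, take $m=1$ and $\phi=\phi_0$. Inside, regard radial functions as even functions of $r\in[-r_0,r_0]$ and solve

$$\phi'=\frac{u'\,(\lambda\phi-h)}{\sigma\psi},\qquad\phi(r_0)=\phi_0(r_0).$$

For small $t$ we have $\psi<0$ on this interval, so this is a linear ODE with smooth odd coefficients. Its solution is smooth and even, and so defines a smooth radial function. It equals $\phi_0$ near $r_0$ and converges uniformly to $\phi_0$ as $t\to0$. Hence $m=\sigma\psi/(\lambda\phi-h)$ is smooth, positive, and equal to $1$ near $r_0$. This proves (5.1).

For $k\in\mathbb Z^d\setminus\{0\}$ we have $\hat\psi(k)=-|k|^2(\hat\phi_0(k)+t\hat\Gamma(k))$. Choose $t$ outside the countable set on which one of these numbers vanishes. The term $t\hat\Gamma(k)$ dominates for large $k$, so $|\hat\psi(k)|\ge c'e^{-|k|^{1/3}}$ for all $k\ne0$. Define

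$$\hat W_0(k)=\hat h(k)/\hat\psi(k)\quad(k\neq0),\qquad\hat W_0(0)=0.$$

These coefficients are real, depend only on $|k|$, and decay faster than any power. Thus $W_0$ is smooth and even in each coordinate, and $W_0*\psi=h+\text{const}$.

Put $M=\int m$, $\bar\mu=m/M$ and $W=MW_0$. By (5.1), $\mathcal D\phi=\psi/M\neq0$ and $\mathcal H(\psi/M)=\lambda\phi+\text{const}$. This is the eigenvalue equation. Proposition 2.4 gives the last assertion. ∎

It follows that allowing force fields does not lower the critical radius for the class of radial kernels as a whole.

**Corollary 5.2** (Sharpness for force fields). *Let $d\ge1$, $\sigma>0$ and $0<\tau<1$. There are a smooth radial kernel of some range $R\le1$ and a linearly unstable target that is not $\delta$-stabilizable by forces from $B_{\tau R}$ for any $\delta>0$.*

*Proof.* Apply Theorem 5.1 on the circle, with $(\pi-\varepsilon)/(\pi+\varepsilon)\ge\tau$, and fix an integer $n\ge5$. For the kernel $W(n\cdot)$ and the target $\bar\mu(n\cdot)$, the function $\phi(n\cdot)$ gives an eigenfunction with eigenvalue $n^2\lambda$. It vanishes on an interval of half-length $(\pi-\varepsilon)/n$.

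Choose a smooth even $\chi$, supported in $|x|\le(\pi+\varepsilon)/n$, with $\sum_{k\in\mathbb Z}\chi(x+2\pi k/n)=1$. On $2\pi/n$-periodic functions, convolution with $n\chi W(n\cdot)$ agrees with convolution with $W(n\cdot)$. We may therefore use the former kernel, whose range satisfies $R\le(\pi+\varepsilon)/n$. By Section 2.4, it equals $W_1$ for a smooth radial kernel of the same range. Translate the target and apply (2.5) and Proposition 2.4. ∎

### 5.2. Analytic confining potentials

**Proposition 5.3** (Analytic confinement). *If $V$ is real analytic, every steady state is $\delta$-stabilizable from every nonempty open set, for every $\delta>0$.*

*Proof.* By Proposition 2.4, it suffices to show that eigenfunctions are analytic. We use the parameter trick of Angenent [1], writing $g_z=g(\cdot+z)$.

Suppose that $g\in C(\Omega)$ satisfies $g_z=T(z,g_z)$, where $T:\mathbb R^d\times C(\Omega)\to C(\Omega)$ is analytic and $\partial_gT(0,g)$ is compact. With the Fejér means $S_N$,

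$$g_z=S_Ng_z+(I-S_N)T(z,g_z).$$

The first term is a known analytic function of $z$. By compactness, $\|(I-S_N)\partial_gT(0,g)\|<1$ for large $N$. The analytic implicit function theorem shows that $z\mapsto g_z$ is analytic near $0$. So $g$ is analytic.

Apply this first to $\bar\mu$, with $T(z,g)=Z^{-1}e^{-(V_z+W*g)/\sigma}$ and $Z$ fixed. Then apply it to an eigenfunction, with

$$T(z,g)=(1-\sigma\Delta)^{-1}\bigl[(1-\lambda)g+\nabla\cdot(\bar\mu_z\nabla W*g-\sigma g\nabla\log\bar\mu_z)\bigr].$$

In both cases compactness holds because convolution with an $L^1$ kernel is compact on $C(\Omega)$. ∎

**Remark 5.4.** The confining potentials in the experiments of [10] are analytic, so those steady states can be stabilized from any nonempty open set. The constant, however, is not uniform over analytic potentials. Let $\bar\mu$ be one of our targets, with a hidden eigenvalue $\lambda>-\delta$, and let $\bar\mu_N$ be its Fourier truncation at order $N$. For large $N$, this is a target with analytic $V$, and $\|\bar\mu_N-\bar\mu\|_{C^1}=O(N^{-s})$ for every $s$. By Proposition 2.4, its stabilization constant grows faster than every power of $N$, although the potentials stay bounded in every $C^k$.

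## 6. Conclusions

The interaction determines how far linearization-based stabilization can be localized when the smooth confining potential is arbitrary. For radial kernels of range $R\le1$, the critical radius is exactly $R$. For analytic kernels on the circle, the closed arc must carry a probability measure that exerts no force. Below these thresholds, no number of shape functions restores estimate (2.2) for all targets.

We leave open (i) the characterization of sufficient sets of general shape when $d\ge2$; (ii) whether radius $R$ is necessary for force fields for each individual radial kernel; and (iii) whether nonlinear strategies attain the square-root cost of Proposition 2.4.

## Appendix A. Technical lemmas

*Proof of Lemma 3.1.* The function $g=q-f/c$ satisfies $cg-ag'=e_0$, where $e_0=a(f/c)'$ vanishes to infinite order at $0$. Its derivatives $g_n=g^{(n)}$ satisfy

$$(c-na')g_n-ag_n'=e_n,\tag{A.1}$$

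where $e_n$ is $e_0^{(n)}$ plus a combination of $g_0,\dots,g_{n-1}$ with smooth coefficients. We show by induction that $g_n\to0$ as $x\downarrow0$, which proves the lemma. The induction hypothesis gives $e_n\to0$.

Introduce a variable $t$ by $dx/dt=-|a(x)|$. Since $|a|\le Cx$, we have $t\to\infty$ as $x\downarrow0$. Equation (A.1) becomes

$$\frac{dg_n}{dt}=-\operatorname{sgn}(a)\bigl((c-na')g_n-e_n\bigr),\qquad c-na'\to c(0)>0.$$

If $a>0$, every solution tends to zero.

If $a<0$, one solution tends to zero and all others grow at least like $e^{c(0)t/2}$. In this case $ag_n$ is bounded: by hypothesis for $n=0$, and by (A.1) at order $n-1$ otherwise. Moreover $|\frac{d}{dt}\log|a||=|a'|\to0$, so $|g_n|\le C/|a|=e^{o(t)}$. Hence $g_n$ is the solution that tends to zero. ∎

*Proof of Lemma 4.3.* Fix a multi-index $\beta$ and put $g(t)=(C_t\partial^\beta f)(0)$, an even function. By (2.6) and the identity $2C_tC_s=C_{t+s}+C_{t-s}$,

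$$(W^\flat*g)(t)=\bigl(C_t\partial^\beta(W*f)\bigr)(0).$$

By finite propagation speed, $g$ and $W^\flat*g$ both vanish on $[-\rho,\rho]$.

Let $g_+=g\mathbf 1_{t>0}$. Since $\rho\ge R$, the function $W^\flat*g_+$ vanishes for $t\le0$ and equals $W^\flat*g$ for $t\ge0$. So it vanishes on $(-\infty,\rho]$. As $\inf\operatorname{supp}W^\flat=-R$, Titchmarsh's theorem gives $g=0$ on $[-\rho-R,\rho+R]$. By (2.6) again, $\int k\,\partial^\beta f=0$ for every radial $k\in C_c^\infty(B_{\rho+R})$.

Thus $f$ annihilates the span of all derivatives of such functions $k$. This span is closed under multiplication by $x_i$. Indeed,

$$x_i\partial^\beta k=\partial^\beta(x_ik)-\beta_i\partial^{\beta-e_i}k,\qquad x_ik=\partial_i\tilde k,$$

where $\tilde k(x)=-\int_{|x|}^\infty sk(s)\,ds$ is again a radial test function on $B_{\rho+R}$. Therefore $fk$ is orthogonal to every polynomial, and so $fk=0$. Since $k$ is arbitrary, $f=0$ on $B_{\rho+R}$. ∎
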